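# On the Bias-Variance Law of Batch Reinforcement Learning with Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression, excess risk is a squared bias plus a variance, both measured on the data distribution. This paper proves a law of the same form for batch reinforcement learning in an arbitrary finite POMDP with an arbitrary finite state representation. Let $\epsilon^2$ be the mean squared Hellinger error of the representation's belief state *on the batch distribution only*. Let $d$ count the possible transitions of the representation, let $n$ be the sample size, and let $C$ measure how well the batch covers the representation. No coverage of histories, observability or mixing is assumed. For every reward, a frequentist policy loses at most order $\Lambda^2\sqrt{C(\epsilon^2+d/n)}$, where $\Lambda$ is the effective horizon. If each step's action payoffs receive known random offsets of width $\sigma$, the square root disappears: the expected loss is at most $KC(\epsilon^2+d/n)/\sigma$. For a fixed number of actions, the best possible constant is $K=\Lambda^{\Theta(\log\Lambda/\log\log\Lambda)}$. The upper bound rests on a multiscale isolation argument, and the lower bound on a POMDP that learns the offsets from the agent's own decisions.

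## 1. Introduction

An agent in a partially observable Markov decision process (POMDP) must summarize its history before acting. François-Lavet, Rabusseau, Pineau, Ernst and Fonteneau (2019) studied the choice of this summary when only a fixed batch of data is available. They proposed to treat it like the choice of a model in supervised learning: a coarse summary creates bias, and a fine one overfits. Their bias bound is linear in the largest error that the summary makes on the belief state, over all histories. Their overfitting bound decays as $1/\sqrt n$.

The analogy with supervised learning is incomplete in two ways. First, a representation fitted to a batch is accurate only on histories that resemble the batch. A good policy soon produces histories that had exponentially small probability under the sampling policy. Second, errors enter the risk of regression through their mean square, whereas they enter these bounds linearly.

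We close both gaps. We show that an average belief error on the batch controls every policy, provided that the batch covers the states of the representation. This uses the hidden state in an essential way, and it is false for errors in predicting observations.

We then show that, for typical action payoffs, the loss is bounded by the *mean square* of the errors. A small error changes a decision only near a tie, and random payoffs make ties rare at any fixed history. The difficulty is that the histories visited depend on the same payoffs. The agent may steer precisely the histories that carry large errors toward ties. We determine the size of this effect: it is superpolynomial in the horizon, but only quasi-polynomial.

Section 2 sets out the model. Section 3 gives the upper and lower bounds and discusses earlier work. Section 4 uses small examples to show the role of each ingredient, and Section 5 concludes. The longer proofs are in Appendix A.

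## 2. Formalization

A POMDP has finite sets of hidden states $\mathcal S$, actions $\mathcal A$ and observations $\Omega$, with $A=|\mathcal A|\ge2$. The pair $(\omega_0,s_0)$ has an arbitrary law, and $(\omega_{t+1},s_{t+1})$ is drawn from an unknown kernel $P(\cdot\mid s_t,a_t)$. The reward is included in the observation: $r_t=r(\omega_{t+1})\in[0,1]$. The discount factor is $\gamma\in[1/2,1)$, and $\Lambda=1/(1-\gamma)$.

We write $\mathrm h(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance.

### 2.1 Summarizing a History

A history is $H_t=(\omega_0,a_0,\dots,\omega_t)$. Its belief state $b(H_t)$ is the conditional law of $s_t$. A representation is any mapping $\phi$ from the possible histories onto a finite set $\mathcal Z$. It is *recursive* if $\phi(Ha\omega)$ is a function of $(\phi(H),a,\omega)$. Truncated histories are recursive, but we do not require this property.

The sampling policy $\pi_s$ may depend on the whole history, and gives every action positive probability. The *batch distribution* $\nu$ is the law of $(H_t,a_t)$ under $\pi_s$, where $t$ is drawn independently with probability $(1-\gamma)\gamma^t$.

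**Definition 2.1.** Let $b_z=\mathbb E_\nu[b(H)\mid\phi(H)=z]$. The *insufficiency of $\phi$ on the batch* is the number $\epsilon\ge0$ given by
$$\epsilon^2=\mathbb E_\nu\,\mathrm h^2\big(b(H),b_{\phi(H)}\big).$$

This is an averaged form of the $\epsilon$-sufficiency of François-Lavet et al. (2019). Since $\mathrm h^2$ is at most the Kullback–Leibler divergence,
$$\epsilon^2\le I\big(s;H\mid\phi(H)\big).\tag{1}$$
The right side is the information about the hidden state that $\phi$ discards under $\nu$.

### 2.2 Learning from a Finite Batch

The dataset $D$ consists of $n$ independent transitions $(H,a,\omega)$, where $(H,a)\sim\nu$ and $\omega$ is the next observation. The learner uses only the tuples
$$(z,a,\omega,z')=\big(\phi(H),a,\omega,\phi(Ha\omega)\big).$$
Let $\mu$ be their law and $d$ the size of its support. Then $d\le|\mathcal Z|^2A|\Omega|$, and $d\le|\mathcal Z|A|\Omega|$ for recursive $\phi$.

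Let $p(\omega,z'\mid z,a)$ be the conditional law under $\mu$, and let $\hat p$ be its empirical version. Undefined conditional laws are filled in by any fixed convention. For recursive $\phi$, we use a convention that respects its update rule. We call $\hat p$ the *frequentist model* and $p$ the *asymptotic model*. Both start from the true law of $(\omega_0,\phi(H_0))$.

**Definition 2.2.** The *coverage of the representation* is
$$C=\sup_{\pi,t}\ \max_{z,a}\ \frac{\mathbb P^\pi_p(z_t=z,\,a_t=a)}{\mu(z,a)},$$
where the supremum is over all policies in the asymptotic model.

This is the usual concentrability coefficient (Munos, 2003; Chen & Jiang, 2019), applied to $\mathcal Z$. It satisfies $1\le C\le1/\min_{z,a}\mu(z,a)$, however poorly the histories themselves are covered.

### 2.3 Measuring the Loss of a Policy

A *tariff* is an array $\xi=(\xi_{t,a})$ with entries in $[0,1]$. Action $a$ at time $t$ earns an additional $\xi_{t,a}$, so
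$$J_\xi(\pi)=\mathbb E^\pi\sum_{t\ge0}\gamma^t(r_t+\xi_{t,a_t}).$$
The tariff is known when planning and does not affect the data. The case $\xi=0$ is the usual objective. A *random tariff of width* $\sigma\in(0,1]$ has independent uniform entries on $[0,\sigma]$, independent of $D$. All histories of the same length share the same offsets.

**Definition 2.3.** Let $\hat Q$ be the bounded solution of
$$\hat Q_t(z,a)=\xi_{t,a}+\sum_{\omega,z'}\hat p(\omega,z'\mid z,a)\Big[r(\omega)+\gamma\max_{a'}\hat Q_{t+1}(z',a')\Big].$$
The *frequentist policy* $\hat\pi_\xi$ starts from $z_0=\phi(H_0)$ and plays a maximizer of $\hat Q_t(z_t,\cdot)$, with a fixed rule for ties. After seeing the real observation $\omega_{t+1}$, it draws
$$z_{t+1}\sim\hat p(\cdot\mid z_t,a_t,\omega_{t+1}).\tag{2}$$
Its loss is $\mathrm{Loss}(D,\xi)=\sup_\pi J_\xi(\pi)-J_\xi(\hat\pi_\xi)$, where the supremum is over all history-dependent policies.

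For recursive $\phi$, rule (2) gives $z_t=\phi(H_t)$. With zero tariff, this is then the policy of François-Lavet et al. (2019). For other mappings, (2) avoids evaluating $\phi$ on unfamiliar histories, which can be disastrous (Section 4.1).

## 3. The Bias-Variance Law under Partial Observability

### 3.1 Squared Bias and Overfitting

**Theorem 1 ("Bound on the bias and the overfitting").** *Consider any POMDP, sampling policy and representation as above.*

*(a) For every tariff, including $\xi=0$,*
$$\mathbb E_D\,\mathrm{Loss}\le34\,\Lambda^2\sqrt{C\Big(\epsilon^2+\frac dn\Big)}.$$

*(b) For a random tariff of width $\sigma$,*
$$\mathbb E_\xi\mathbb E_D\,\mathrm{Loss}\le\frac K\sigma\,C\Big(\epsilon^2+\frac dn\Big),$$
*where $K$ depends only on $A$ and $\Lambda$. For any integer $k\ge2$, one may take*
$$K=10^4AL\,(\kappa+2)!\,\Lambda^{\kappa+10},\qquad L=\lceil2A\Lambda(2A)^k\rceil,\qquad\kappa=\lceil\log_kL\rceil.$$
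*For fixed $A$, the choice $k=\max(2,\lceil\ln\Lambda\rceil)$ gives $K=\Lambda^{O(\log\Lambda/\log\log\Lambda)}$.*

With $\hat p=p$, the same proof gives these bounds without the term $d/n$. They then bound the asymptotic bias.

*Proof.* The proof relies on Propositions 2 and 3 below. Fix $D$, and regard $(\omega_t,z_t)$ as the observation at time $t$. Let $x_t$ denote the resulting augmented history. The *real process* generates $\omega_{t+1}$ from the POMDP and $z_{t+1}$ from (2). Its optimal value is that of the POMDP, because a policy can both simulate and ignore the variables $z_t$.

Let $h_t$ be the supremum over policies of the Hellinger distance between the laws of $x_t$ in the real process and in the frequentist model. Put
$$\rho^2=\mathbb E_{(z,a)\sim\mu}\,\mathrm h^2\big(p(\cdot\mid z,a),\hat p(\cdot\mid z,a)\big),\qquad\eta=\sqrt C\,(6\epsilon+3\rho).$$
Proposition 2 gives
$$h_t\le\sqrt\Lambda\,\epsilon+t\sqrt C(5\epsilon+3\rho),\qquad\mathbb E_D\,\eta^2\le72\,C\,(\epsilon^2+d/n).\tag{3}$$

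*Part (a).* The payoff at time $t$ is a function of $x_{t+1}$ with values in $[0,2]$, and total variation is at most $\mathrm h$. The real and model values of any policy therefore differ by at most $2\sum_t\gamma^th_{t+1}\le2\Lambda^2\eta$. Since $\hat\pi_\xi$ is optimal in the model, its loss is at most $4\Lambda^2\eta$. Now use (3) and $4\sqrt{72}<34$.

*Part (b).* Let $\Delta(x,a)$ be the total variation distance between the real and model laws of the next augmented observation. By (3) and the conditioning inequality (H2) in Appendix A, every policy satisfies, in the real process,
$$\mathbb E^\pi\Delta(x_t,a_t)^2\le4h_{t+1}^2\le4\Lambda(t+1)^2\eta^2.$$
Define
$$w(x_t)=\sup_\pi\mathbb E^\pi\Big[\sum_{j\ge0}\gamma^j\Delta(x_{t+j},a_{t+j})\Bigm|x_t\Big].$$
This function does not depend on $\xi$, and a single policy attains the supremum at all histories. We will use the elementary bound
$$\sum_{j\ge0}\gamma^j(j+1)^m\le m!\,\Lambda^{m+1}.\tag{4}$$
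Follow any policy $\pi$ until time $t$, and the maximizing policy afterwards. Jensen's inequality and (4) give
$$\mathbb E^\pi w(x_t)^2\le\Lambda\sum_j\gamma^j\,4\Lambda(t+j+1)^2\eta^2\le8\Lambda^5(t+1)^2\eta^2.\tag{5}$$

Let $Q$ and $V$ be the optimal value functions of the real process. The bracket in Definition 2.3 lies in $[0,2\Lambda]$. Subtracting the two Bellman equations gives
$$|Q(x_t,a)-\hat Q_t(z_t,a)|\le2\Lambda\Delta(x_t,a)+\gamma\,\mathbb E\Big[\max_{a'}|Q(x_{t+1},a')-\hat Q_{t+1}(z_{t+1},a')|\Bigm|x_t,a\Big].$$
By iteration, the left side is at most $2\Lambda w(x_t)$.

Let $g(x_t;\xi)$ be the difference between the two largest entries of $\hat Q_t(z_t,\cdot)$. It follows that the action $a_t$ chosen by $\hat\pi_\xi$ satisfies
$$V(x_t)-Q(x_t,a_t)\le\big(4\Lambda w(x_t)-g(x_t;\xi)\big)_+.$$
The performance difference identity (Kakade & Langford, 2002) states that
$$\mathrm{Loss}=\sum_t\gamma^t\,\mathbb E^{\hat\pi_\xi}\big[V(x_t)-Q(x_t,a_t)\big].$$
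Apply Proposition 3 with $e=4\Lambda w$, followed by (5) and (4):
$$\mathbb E_\xi\,\mathrm{Loss}\le\frac{128AL\Lambda^7\eta^2}{\sigma}\sum_t\gamma^t(t+1)^{\kappa+2}\le\frac{128AL(\kappa+2)!\,\Lambda^{\kappa+10}}{\sigma}\,\eta^2.$$
Averaging over $D$ with (3) completes the proof, since $128\cdot72<10^4$. ∎

The first ingredient carries accuracy on the batch over to all policies.

**Proposition 2.** *For every dataset and every $t$, we have $h_t\le\sqrt\Lambda\,\epsilon+t\sqrt C(5\epsilon+3\rho)$. Moreover, $\mathbb E_D\,\rho^2\le4d/n$.*

The proof is in Appendix A.1. The idea is that the beliefs $b_z$ must be nearly consistent with one Bayes update. This consistency is a property of the pair $(z,a)$, so it does not matter which history led to $z$.

The second ingredient limits how far ties can concentrate on histories with large errors.

**Proposition 3.** *Fix $D$ and $t$, and let $\xi$ be a random tariff of width $\sigma$. For every function $e\ge0$ of $x_t$ that does not depend on $\xi$,*
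$$\mathbb E_\xi\,\mathbb E^{\hat\pi_\xi}\big(e(x_t)-g(x_t;\xi)\big)_+\le\frac{AL(t+1)^\kappa}{\sigma}\,\sup_\pi\mathbb E^\pi e(x_t)^2,$$
*where histories are drawn from the real process.*

The proof is in Appendix A.2. A union bound over action sequences would cost a factor $A^t$. Instead, we reveal the tariff at finer and finer resolutions and count the earlier decisions that remain undetermined. This count is at most $t$, so at some early resolution it fails to drop by a factor $k$. That event is unlikely enough to pay for guessing all the undetermined decisions.

### 3.2 The Exact Role of the Horizon

The unusual order of $K$ is intrinsic. It is needed even with unlimited data and polynomial coverage.

**Theorem 4 ("Lower bound on the bias").** *For all sufficiently large $\Lambda$ and all $\sigma\in(0,1/4]$, there are a POMDP with two actions and a recursive representation $\phi$ with the following properties. Under uniform sampling, $\epsilon>0$ and $C\le2\Lambda^2$. For every tariff with entries in $[0,\sigma]$, every policy that sees the history only through $\phi(H_0),\dots,\phi(H_t)$ loses at least*
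$$\frac{\Lambda^{\ln\Lambda/(9\ln\ln\Lambda)}}{\sigma}\,C\,\epsilon^2.$$
*This holds even if the policy knows the POMDP and the tariff.*

The proof is in Appendix A.3. The POMDP offers choices whose optimal answers reveal later entries of the tariff. It uses what it has learned to ask more precise questions. On a rare branch, it finally presents an almost exact tie that only the discarded information can resolve.

**Remark.** The construction extends to any fixed $A$ by adding actions that are dominated in every state, as explained at the end of Appendix A.3. Hence the best constant in Theorem 1(b) is $\Lambda^{\Theta(\log\Lambda/\log\log\Lambda)}$.

**Related work.** The starting point is the bias bound of François-Lavet et al. (2019), and their use of the data processing inequality for beliefs. Their bound requires accuracy at every history but has no coverage factor. Approximate information states (Subramanian, Sinha, Seraj, & Mahajan, 2022) also require uniform accuracy. Finite-memory bounds use belief errors under all policies (Kara & Yüksel, 2023) or under the deployed policy (Kim, 2026). These bounds are linear in the error. Zhang and Jiang (2025) avoid coverage of histories in off-policy evaluation, assuming a realizable model class and revealing observations. Theorem 1 allows misspecification, and measures it only on the batch.

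Faster rates are known under additional regularity. Farahmand (2011) and Hu, Kallus and Uehara (2021) assume a margin condition on action gaps. With margin exponent one, the latter obtain exponent 2 for pointwise errors but $4/3$ for $L_2$ errors. Duan and Wainwright (2024) and Wang, Blanchet and Glynn (2026) use stability or growth conditions in continuous control. Theorem 1(b) obtains exponent 2 for $L_2$ errors with arbitrary dynamics, in exchange for averaging over tariffs.

This averaging is a smoothed analysis in the sense of Spielman and Teng (2004). The one-step estimate in Proposition 3 is the isolation argument of Mulmuley, Vazirani and Vazirani (1987). Li, Wei, Chi, Gu and Chen (2020) perturb rewards to separate actions in tabular MDPs, and Loff and Skomra (2026) do so in deterministic games. Those works give each state its own noise, whereas here exponentially many histories share it. The idea that a little information has no first-order value goes back to Radner and Stiglitz (1984). We are not aware of earlier versions of Proposition 3 or Theorem 4.

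### 3.3 Consequences for Function Approximators

The mapping $\phi$ may be a neural network with a discrete output, trained on separate data. For any decoder $f$ from $\mathcal Z$ to distributions on $\mathcal S$, inequality (1) gives
$$\epsilon^2\le\mathbb E_\nu\big[-\ln f(s\mid\phi(H))\big]-\mathbb E_\nu\big[-\ln b(H)(s)\big].$$
The expected asymptotic bias is therefore at most linear in the excess cross-entropy of an ordinary supervised task: predicting the hidden state on the batch. The learner never needs the decoder, and the network need not generalize outside the batch distribution.

## 4. Examples

All examples have actions $\pm1$, uniform sampling and $C=2$. In the first two, the data are unlimited, $\sigma\le1/4$, $\Lambda$ is large and $m=\lceil\sqrt\Lambda\rceil$.

### 4.1 Evaluating the Representation Directly Can Fail

Let the states be independent, fully observed fair signs, with reward $\mathbf 1\{a_t=s_t\}$. Let $\phi(H_t)=s_t$, except that $\phi(H_t)=-s_t$ when $t\ge m$ and the first $m$ actions were all rewarded.

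The exception has probability $(\gamma/2)^m$ under $\nu$, so $\epsilon$ is exponentially small in $m$. A greedy agent that evaluates $\phi$ directly plays $a_t=\phi(H_t)$ and triggers the exception with certainty. It loses at least $(1-\sigma)\gamma^m\Lambda$. Theorem 1 is therefore false if (2) is replaced by $z_t=\phi(H_t)$.

### 4.2 Predicting Observations Is Not Enough

Let action $+1$ pay 1 and action $-1$ pay $1/2$. After $m$ consecutive uses of $+1$, the system breaks and pays 0 forever. Only rewards are observed, and $\phi$ is constant.

On the batch, the action determines the next observation except with probability at most $\Lambda2^{-m}$. Yet the frequentist policy always plays $+1$ and loses at least $\Lambda/4-m$. Definition 2.1 detects the problem, because $\phi$ discards the hidden counter.

### 4.3 The Exponents Cannot Be Improved

Let the hidden states be independent fair signs, each observed through a sign that has correlation $\alpha$ with it. Reward correct guesses, and let $\phi$ be constant. Then $\epsilon\le\alpha$, while the loss at $\xi=0$ is $\Lambda\alpha/2$. Thus part (a) needs its square root.

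For the sample size, take a single state and Bernoulli rewards of mean $1/2+a\theta\alpha$. The sign $\theta$ is unknown and $\alpha=1/(8\sqrt n)\le\sigma$. By Pinsker's inequality, the two possible laws of $D$ are within total variation $1/2$. Any guess of $\theta$ therefore fails with average probability at least $1/4$. With probability at least $\alpha/\sigma$, the two tariff entries at time 0 are within $\alpha$ of each other, and a wrong guess then costs at least $\alpha$. Every learner thus has expected loss at least $1/(256\sigma n)$ for one value of $\theta$.

## 5. Conclusion and Future Works

Under random tariffs, batch learning in a POMDP obeys a bound of the same form as regression. The squared bias is at most the information about the hidden state that the representation discards on the batch. The variance is the number of model parameters divided by the sample size. Sequential decision-making adds a coverage factor for the representation, and a horizon factor whose exponent we have determined up to a constant.

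Part (b) of Theorem 1 improves on part (a) only for small errors, and Theorem 4 shows that this restriction is real. Part (b) also needs offsets that vary with time. It does not cover random *stationary* rewards, as used in the experiments of François-Lavet et al. (2019), and that case remains open. We do not claim that the dependence on $C$ or $d$ is optimal.

## Appendix A. Proofs

The Hellinger distance is a metric and does not increase under a common Markov kernel (data processing). Its square is jointly convex. We also use two facts about joint laws $P,P'$ of a pair $(U,W)$.

**(H1)** If the marginals of $U$ agree, then $\mathrm h^2(P,P')=\mathbb E_U\,\mathrm h^2(P_{W|U},P'_{W|U})$. If the conditional laws agree, then $\mathrm h(P,P')=\mathrm h(P_U,P'_U)$.

**(H2)** In general, for any versions of the conditional laws,
$$\mathbb E_{U\sim P}\,\mathrm h^2(P_{W|U},P'_{W|U})\le4\,\mathrm h^2(P,P').$$

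Fact (H1) follows from the definition. For (H2), the square root of the left side is $\mathrm h(P,P_UP'_{W|U})$. This is at most $\mathrm h(P,P')+\mathrm h(P'_U,P_U)\le2\,\mathrm h(P,P')$.

### A.1 Proof of Proposition 2

**Estimation error.** Let $\hat\mu$ be the empirical law of the tuples. Summing over the support of $\mu$,
$$\mathbb E_D\,\mathrm h^2(\mu,\hat\mu)\le\sum_i\frac{\mathbb E_D(\hat\mu_i-\mu_i)^2}{\mu_i}\le\frac dn.$$
By (H2), $\mathbb E_D\,\rho^2\le4d/n$.

**One step.** Fix $(z,a)$, and suppress it from the notation. Factor one true step from the belief $b_z$ as
$$\sum_sb_z(s)P(\omega,s'\mid s,a)=q(\omega)\,u_\omega(s').$$
Define two laws of $(\omega,z',s')$:
$$G=q(\omega)\,\hat p(z'\mid\omega)\,u_\omega(s'),\qquad F=p(\omega)\,p(z'\mid\omega)\,b_{z'}(s').$$
We claim that
$$\big(\mathbb E_{(z,a)\sim\mu}\,\mathrm h^2(F,G)\big)^{1/2}\le5\epsilon+2\rho.\tag{6}$$
We replace the three factors of $G$ in turn, and compute the cost of each replacement with (H1).

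1. *Replace $q(\omega)$ by $p(\omega)$.* The latter is the average, given $(z,a)$, of the observation law produced by $b(H)$. Convexity and data processing bound the cost by $\epsilon$.

2. *Replace $\hat p(z'\mid\omega)$ by $p(z'\mid\omega)$.* By (H2), the cost is at most $2\rho$.

3. *Replace $u_\omega$ by $b_{z'}$.* The squared cost is $\mathbb E_\mu\,\mathrm h^2(u_\omega,b_{z'})$. Realize $\mu$ by drawing $(H,a)\sim\nu$ and setting $H'=Ha\omega$, and compare both beliefs with $b(H')$. Data processing and (H2) give $\mathbb E\,\mathrm h^2(u_\omega,b(H'))\le4\epsilon^2$. The law of $H'$ is at most $1/\gamma$ times the history marginal of $\nu$, so $\mathbb E\,\mathrm h^2(b(H'),b_{z'})\le\epsilon^2/\gamma\le2\epsilon^2$. The cost is at most $4\epsilon$.

Adding the three costs proves (6).

**Many steps.** Fix a policy. For $0\le j\le t$, define a law $P_j$ of $x_t$ as follows. Generate $x_j$ in the asymptotic model, draw $s_j\sim b_{z_j}$, and continue in the real process. Thus $P_t$ is the law under the asymptotic model.

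The real process differs from $P_0$ only in drawing $s_0$ from $b(H_0)$. Since $\nu$ gives weight $1/\Lambda$ to time 0, their distance is at most $\sqrt\Lambda\,\epsilon$.

The constructions of $P_j$ and $P_{j+1}$ give $(x_j,a_j)$ the same law, namely its law in the asymptotic model. Given this pair, they draw $(\omega_{j+1},z_{j+1},s_{j+1})$ from $G$ and $F$, respectively. Afterwards they apply the same kernel to $(x_{j+1},s_{j+1})$. By (H1), data processing, Definition 2.2 and (6),
$$\mathrm h(P_j,P_{j+1})\le\sqrt C(5\epsilon+2\rho).$$

Finally, interpolate between the two models by using $p$ for the first $j$ steps and $\hat p$ afterwards. By the same argument, consecutive laws are within $\sqrt C\rho$. The triangle inequality gives the stated bound on $h_t$. ∎

### A.2 Proof of Proposition 3

Write $\xi_j=(\xi_{j,a})_a$. We use only two properties of the scores:

- $\hat Q_j(z,a)-\xi_{j,a}$ depends only on $\xi_{j+1},\xi_{j+2},\dots$.
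- Each score is $\Lambda$-Lipschitz in $\xi$ for the supremum norm. Hence each gap $g$ is $2\Lambda$-Lipschitz.

Condition on the tariff after time $t$. The remaining entries are uniform on $[0,\sigma]^{A(t+1)}$. At *level* $i$, partition this set into cubes of side $\delta_i=\sigma L^{-i}$. These partitions are nested. We use $c$ for both a cube and its center, and $c_i(\xi)$ for the level-$i$ cube containing $\xi$.

**Step 1: a policy for each cube.** Let $c$ have level $i$. At any history, call an action *plausible* if its score at the center of $c$ is within $\Lambda\delta_i$ of the largest score. Let $\pi_c$ choose uniformly among the plausible actions. Inside $c$, each score differs from its central value by at most $\Lambda\delta_i/2$. Thus $\hat\pi_\xi$ plays only plausible actions when $\xi\in c$.

Fix a history $x=x_t$, with prefixes $x_j$ and actions $a_j$. Let $\mathcal F$ be the set of tariffs for which $\hat\pi_\xi$ chooses $a_j$ at $x_j$ for every $j<t$. The times at which more than one action is plausible form the set
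$$U(c)=\{j<t:\ g(x_j;c)\le\Lambda\delta_i\}.$$
If $c$ meets $\mathcal F$, then
$$\pi_c(x):=\prod_{j<t}\pi_c(a_j\mid x_j)\ge A^{-|U(c)|}.\tag{7}$$

**Step 2: a stable level.** If $c'\subset c$ has level $i+1$, the two centers are within $(\delta_i-\delta_{i+1})/2$. The Lipschitz property therefore gives $U(c')\subseteq U(c)$.

Call level $i$ *stable for* $\xi$ if
$$|U(c_{i+1}(\xi))|\ge|U(c_i(\xi))|/k.$$
Let $\ell$ be the least nonnegative integer with $k^\ell>t$. If no level below $\ell$ is stable, then $|U(c_\ell(\xi))|\le t/k^\ell<1$. This set is then empty, so level $\ell$ is stable. Every tariff thus has a stable level $i\le\ell$.

**Step 3: isolation inside a cube.** Let $\xi$ be uniform on a level-$i$ cube $c$. For $j\le t$ and $v\ge0$,
$$\mathbb P\big(g(x_j;\xi)\le v\mid\xi_{j+1},\xi_{j+2},\dots\big)\le Av/\delta_i.\tag{8}$$
Indeed, some action $a$ must lead its best competitor by an amount in $[0,v]$. Given the other entries, this confines $\xi_{j,a}$ to an interval of length $v$.

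The gap at time $j$ does not depend on earlier tariff entries. Integrating in increasing order of time therefore shows that the bounds (8) multiply over any fixed set of times.

Put $m=|U(c)|$. If level $i$ is stable for $\xi$, then $U'=U(c_{i+1}(\xi))$ is a subset of $U(c)$ with at least $m/k$ elements. For each $j\in U'$ we have $g(x_j;\xi)\le2\Lambda\delta_{i+1}$. Take a union bound over the possible sets $U'$, and use $2A\Lambda/L\le(2A)^{-k}$:
$$\mathbb P\big(i\text{ is stable},\ g(x;\xi)\le v\bigm|\xi\in c\big)\le\frac{Av}{\delta_i}\,2^m\Big(\frac{2A\Lambda}{L}\Big)^{m/k}\le\frac{Av}{\delta_i}\,A^{-m}.\tag{9}$$

**Step 4: summation.** Combine (7) and (9), average over cubes, and sum over levels:
$$\mathbb P\big(\xi\in\mathcal F,\ g(x;\xi)\le v\big)\le\frac{Av}{\sigma}\sum_{i=0}^{\ell}L^i\,\mathbb E_{c\text{ of level }i}\,\pi_c(x).$$
Integrating over $v\in[0,e(x)]$ gives
$$\mathbb E_\xi\big[\mathbf 1_{\mathcal F}\,(e(x)-g(x;\xi))_+\big]\le\frac{A\,e(x)^2}{2\sigma}\sum_{i=0}^{\ell}L^i\,\mathbb E_{c\text{ of level }i}\,\pi_c(x).$$
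Multiply by the real probability of the observations in $x$ under its action sequence, and sum over $x$. The policies $\pi_c$ do not depend on the choice of $x$, so the right side becomes at most $(AL^\ell/\sigma)\sup_\pi\mathbb E^\pi e(x_t)^2$.

Finally, $L^\ell\le L(t+1)^\kappa$. Averaging over the tariff after time $t$ completes the proof. ∎

### A.3 Proof of Theorem 4

**Sketch.** Time is divided into shrinking blocks. The decisions in one block measure the tariff of the next, by bisection on its Hadamard coefficients. As in weighing designs (Hotelling, 1944), measuring $m$ quantities jointly divides the error by $\sqrt m$. These gains multiply over about $\log\Lambda/\log\log\Lambda$ blocks.

**Parameters.** Let $B$ be the power of two in $[\log_2^2\Lambda,\,2\log_2^2\Lambda)$, and let $R$ be the largest integer with $B^R\le\Lambda/4$. Divide the times $0,\dots,T$ into consecutive blocks $\mathcal B_R,\dots,\mathcal B_0$, with $|\mathcal B_j|=B^j$. Then $\mathcal B_0=\{T\}$ and $T+1\le\Lambda/2$, so $\gamma^T\ge1/2$. Set
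$$\beta=\sigma2^{-B},\qquad u=2^R\Big(\sqrt\Lambda\,B^{-R(R-1)/4}+3\Lambda2^{-B}\Big),\qquad\alpha=16\sigma u.$$
Since $R\sim\ln\Lambda/(2\ln\ln\Lambda)$ and $R\ln B\sim\ln\Lambda$,
$$u=\Lambda^{-(1/8+o(1))\ln\Lambda/\ln\ln\Lambda}.\tag{10}$$
In particular, $\alpha<1$ for large $\Lambda$.

The actions are $\pm1$. For a tariff $\xi$, put $v_t=\gamma^t(\xi_{t,+}-\xi_{t,-})/2$, so that $|v_t|\le\gamma^t\sigma/2$. Up to a term independent of $a$, action $a$ earns the discounted tariff $av_t$.

**Reading an estimate from the actions.** For $j\ge1$, put $m=B^{j-1}$. Let $\chi_1,\dots,\chi_m\in\{\pm1\}^{\mathcal B_{j-1}}$ be the rows of a Hadamard matrix, which exists because $m$ is a power of two. Split $\mathcal B_j$ into $m$ groups of $B$ consecutive times.

Group $i$ starts with the interval $[-m\sigma/2,m\sigma/2]$. Each action $+1$ keeps the upper half of the current interval, and each action $-1$ keeps the lower half. Let $\hat\lambda_i$ be the final midpoint. Define $\hat v$ on $\mathcal B_{j-1}$ by clipping each coordinate of $m^{-1}\sum_i\hat\lambda_i\chi_i$ to $[-\sigma/2,\sigma/2]$. On $\mathcal B_R$, set $\hat v=0$.

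Each $\hat v_t$ is thus a fixed function of earlier actions. The construction does not depend on $\xi$.

**The POMDP.** The agent observes its node in a tree of depth $T+1$. A node records all actions and outcomes on the path from the root. Leaves are absorbing and pay $1/2$. The root is a *main* node.

- At a main node of depth $t<T$, action $a$ pays $\frac12-a\gamma^{-t}\hat v_t$. It leads to a main child with probability $\beta$, and to a *side branch* otherwise.
- Suppose a side branch is entered by action $a$ in group $i$ of $\mathcal B_j$, when the current midpoint is $c$. At each depth $t'\in\mathcal B_{j-1}$ of this branch, action $a'$ pays
$$\tfrac12+\tfrac14\,a\,a'\chi_i(t')-\frac{a\,c}{m\gamma^{t'}}.$$
At all other depths it pays $1/2$. Transitions within side branches are deterministic.
- At a main node of depth $T$, action $a$ pays $\frac12-a\gamma^{-T}\hat v_T+\frac14a\theta$. Here $\theta$ is a hidden fair sign, which the next node reveals.

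All rewards lie in $[0,1]$, because $\sigma\le1/4$ and $\gamma^T\ge1/2$.

The randomness is stored in the hidden state, which consists of the node and a fixed pair $(\tau,\theta)$. The variable $\tau\in\{0,\dots,T\}$ satisfies $\mathbb P(\tau\ge t)=\beta^t$. A main node of depth $t<T$ leads to a main child exactly when $\tau>t$. The variable $\theta$ is a fair sign if $\tau=T$, and is 0 otherwise. Let $\psi_z$ be the law of $(\tau,\theta)$ given the outcomes recorded in node $z$.

The initial node $z$ is uniform over all $N$ nodes, and $(\tau,\theta)\sim\psi_z$. If it is the root, the first observation also contains a sign $\zeta$ with
$$\mathbb P(\zeta\mid\tau,\theta)=(1+\alpha\theta\zeta)/2.$$
The representation $\phi$ is the current node. It is recursive, and it discards $\zeta$.

**Coverage.** We have $\mu(z,a)\ge1/(2\Lambda N)$. A node can be reached only from itself or an ancestor, so its probability at any time is at most $(T+2)/N$. Hence $C\le2\Lambda(T+2)\le2\Lambda^2$.

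**Insufficiency.** The mean belief $b_z$ minimizes the average Kullback–Leibler divergence over its second argument. By (1),
$$\epsilon^2\le\mathbb E_\nu\,\mathrm{KL}\big(b(H)\,\|\,\psi_{\phi(H)}\big).$$
The divergence vanishes on histories that do not start at the root. Given a start at the root, its mean at any time is $I(\zeta;(\tau,\theta)\mid\text{path})$. Under uniform sampling, the path and $\zeta$ are independent given $(\tau,\theta)$. This information is therefore at most $I(\zeta;(\tau,\theta))\le\beta^T\alpha^2$. Since $\zeta$ changes the belief at the root, we obtain
$$0<\epsilon^2\le256\,\sigma^2u^2\beta^T/N.\tag{11}$$

**Optimal actions reveal the tariff.** Fix any tariff with entries in $[0,\sigma]$. Consider a start at the root with $\zeta$ unseen. This is an MDP on the tree. Take a deterministic policy that is optimal at every node, and follow it along the main nodes.

Consider a time $t$ in group $i$ of $\mathcal B_j$, with current midpoint $c$. Put $\lambda_i=\sum_{t'\in\mathcal B_{j-1}}\chi_i(t')v_{t'}$. In the side branch entered by action $a$, the optimal action at $t'\in\mathcal B_{j-1}$ is $a\chi_i(t')$, because $|v_{t'}|<\gamma^{t'}/4$. The value of this branch, discounted to time 0, is thus $a(\lambda_i-c)$ plus a term independent of $a$.

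Up to a term independent of $a$, the discounted value of action $a$ at time $t$ is therefore
$$a(v_t-\hat v_t)+(1-\beta)\,a(\lambda_i-c)+\beta W_a,$$
where $W_a\in[0,2\Lambda]$ is the discounted value of the main child. Comparing the optimal action $a$ with $-a$, and using $\beta\le1/2$, gives
$$a(\lambda_i-c)\ge-2\big(|v_t-\hat v_t|+\beta\Lambda\big).$$
The initial interval contains $\lambda_i$. By induction over the group, $\lambda_i$ stays within $2\max_t|v_t-\hat v_t|+2\beta\Lambda$ of the current interval, where the maximum is over the group. The final interval has length $m\sigma2^{-B}$. Consequently,
$$|\hat\lambda_i-\lambda_i|\le2\max_{t\in\text{group }i}|v_t-\hat v_t|+3\sigma\Lambda2^{-B}.$$

Let $E_j$ be the Euclidean norm of $v-\hat v$ on $\mathcal B_j$. The groups are disjoint, the vectors $\chi_i/\sqrt m$ are orthonormal, and clipping does not increase the error. Hence
$$E_{j-1}\le m^{-1/2}\|\hat\lambda-\lambda\|_2\le2B^{-(j-1)/2}E_j+3\sigma\Lambda2^{-B}.$$
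Iterating from $E_R\le\sigma\sqrt\Lambda$ yields
$$|v_T-\hat v_T|=E_0\le\sigma u.$$

**The loss.** At the last main node, action $a$ earns the discounted amount $a(v_T-\hat v_T+\gamma^T\theta/4)$, up to a constant. Without $\zeta$, the best expected value is $|v_T-\hat v_T|\le\sigma u$. Playing $a=\zeta$ earns $\gamma^T\alpha/4\ge2\sigma u$ in expectation.

A start at the root followed by a visit to this node has probability $\beta^T/N$. Changing this one decision therefore improves the best policy that ignores $\zeta$ by at least $\sigma u\beta^T/N$. By (11) and the bound on $C$, every policy in the statement loses at least
$$\frac{\sigma u\beta^T}{N}\ge\frac{\epsilon^2}{256\,\sigma u}\ge\frac{1}{512\Lambda^2u}\cdot\frac{C\epsilon^2}{\sigma}.$$
Together with (10), this proves the theorem. ∎

**More actions.** For fixed $A>2$ and $\sigma\le1/8$, give each additional action the transitions of action $+1$ and reward 0. The original actions pay at least $1/4-\sigma\ge\sigma$, so the new ones are dominated under every tariff. The proof is unchanged, with $C\le A\Lambda^2$.
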